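\documentclass[aps,pra,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Regularized Entanglement of Purification Minus Entropy is Convex \protect\\ (A Proof Without Typicality)}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Chen and Winter that, on
finite-dimensional bipartite systems, the regularized entanglement of
purification minus the von Neumann entropy is a convex function.

The existing proof requires a covering lemma at the optimal rate, the Holevo
information. Ours starts from the suboptimal rate given by a plain variance
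computation. This bounds the failure of midpoint convexity by a constant
independent of the dimension. Repeating the same computation with the best
such constant shows that it is zero. No typical subspaces, smoothing or
operator Chernoff bound are needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A natural way to quantify the correlations between two quantum systems is to
ask how much entanglement it takes to create them. For a pure state
$\psi^{AB}$, in the limit of many copies, the answer is the entropy
$S(A)=-\tr\psi^A\log\psi^A$ of either half~\cite{BBPS}. Terhal \emph{et
al.}~\cite{THLD} extended this to mixed states in a way that charges for
classical correlations too. Throughout, all systems are finite dimensional
and logarithms are to base $2$.

\begin{definition}
The \emph{entanglement of purification} of $\rho^{AB}$ is
\[
  E_P(\rho):=\min_\psi S(AA')_\psi ,
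\]
where $\psi^{AA'BB'}$ ranges over the purifications of $\rho$. Its
\emph{regularization} is
$E_P^\infty(\rho):=\lim_{n\to\infty}\frac1n E_P(\rho^{\otimes n})$.
\end{definition}

Of the two, $E_P^\infty$ has the operational meaning: it is the entanglement
cost of $\rho$ under local operations and sublinear
communication~\cite{THLD}. It is also hard to compute. One of the few general
tools available is the theorem of Chen and Winter~\cite{CW} that
$E_P^\infty-S$ is convex. They combined it with numerics to argue that
$E_P^\infty\neq E_P$, and it supplies one half of the recent proof of this
non-additivity by Baghali Khanian and Negari~\cite{BN}.

The proof in~\cite{CW} is a preparation protocol in the tradition of
Wyner~\cite{Wyner}. At its heart is a sharp covering lemma: if
$\rho=\sum_i p_i\rho_i$, then $\rho^{\otimes n}$ is close to an average of
about $2^{n\chi}$ products of the $\rho_i$, where $\chi$ is the Holevo
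information. To get this, the states are cut down by typical and
conditionally typical projectors, then by a third projector that removes
small eigenvalues, and are finally fed into the operator Chernoff
bound~\cite{AW}. Krohn-Grimberghe~\cite[Appendix A$'$]{KG} gives a detailed
version based on the same ingredients. Today the covering lemma can also be
obtained from one-shot bounds and their asymptotic expansion~\cite{SGC}, or
from R\'enyi divergences of order tending to $1$, by means of complex
interpolation~\cite{CG} (cf.~\cite{Dupuis}) or an operator layer cake
theorem~\cite{CGHHL}. On each of these routes, the main effort goes into
reaching the rate $\chi$.

Here we show that the convexity theorem does not need the sharp covering
lemma. Apart from textbook facts about the entropy, including the Holevo bound
for two equiprobable states, we use only the following.

\begin{remark}
\label{rem:facts}
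$E_P$ has three basic properties.

(a) It is subadditive, $E_P(\rho\otimes\sigma)\leq E_P(\rho)+E_P(\sigma)$,
since purifications can be tensored. Hence the limit $E_P^\infty$ exists, is
subadditive as well, and satisfies
$E_P^\infty(\rho^{\otimes n})=nE_P^\infty(\rho)$.

(b) Say that a function $F$ of bipartite states is \emph{convex up to $c$} if
\[
  F\Bigl(\frac{\rho_0+\rho_1}{2}\Bigr)\leq\frac{F(\rho_0)+F(\rho_1)}{2}+c
\]
for any two states of any one system. Then $E_P$ is convex up to $1$. Indeed,
take optimal purifications $\psi_0,\psi_1$ with common ancillas $A',B'$, and
add a qubit to each ancilla. The vector
$(\ket{\psi_0}\ket{00}+\ket{\psi_1}\ket{11})/\sqrt2$ purifies the mixture,
and its entanglement is $1+\frac12E_P(\rho_0)+\frac12E_P(\rho_1)$.

(c) It is asymptotically continuous~\cite[Theorem 1]{THLD}: there is a
bounded function $\eta$, the same for all systems, with $\eta(t)\to0$ as
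$t\to0$ and
\[
  |E_P(\rho)-E_P(\sigma)|\leq\eta\bigl(\|\rho-\sigma\|_1\bigr)\log|AB| .
\]
(In~\cite{THLD} this is stated for small Bures distance, which is at most
$\sqrt{2\|\rho-\sigma\|_1}$. For larger distances use
$0\leq E_P\leq\log|A|$.)
\end{remark}

Section~\ref{sec:proof} contains the whole proof. In
Section~\ref{sec:Werner} we illustrate the crude and the sharp bound on Werner
states, and in Section~\ref{sec:discussion} we discuss the origins and the
limits of the method.

\section{Convexity from a variance bound}
\label{sec:proof}

\begin{theorem}[Chen and Winter~\cite{CW}]
\label{thm:main}
Let $\rho=\sum_i p_i\rho_i$ be a finite or countable mixture of arbitrary
states on a finite-dimensional system $AB$. Then
\[
  E_P^\infty(\rho)\leq\sum_i p_iE_P^\infty(\rho_i)+\chi ,
\]
where $\chi=S(\rho)-\sum_i p_iS(\rho_i)$.
\end{theorem}

\begin{proof}
Until the last paragraph, all ensembles are finite. We regard an ensemble as
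a random state $\omega$, equal to $\rho_i$ with probability $p_i>0$. It has
mean $\EE\omega=\rho$ and Holevo information $\chi(\omega)\geq0$. Put
\[
  g:=E_P^\infty-S,\qquad G(\omega):=g(\EE\omega)-\EE g(\omega).
\]
We have to show that $G(\omega)\leq0$.

\medskip\noindent
\emph{The variance.}
For Hermitian operators on the support of $\rho$, consider the inner product
$\langle X,Y\rangle_\rho:=\tr X\rho^{-1/2}Y\rho^{-1/2}$. Its norm satisfies
\begin{equation}
  \label{eq:norm}
  \|X\|_1\leq\|X\|_\rho .
\end{equation}
To see this, choose a Hermitian unitary $U$ with $\|X\|_1=\tr XU$ and let
$Y=\rho^{1/2}U\rho^{1/2}$. By Cauchy--Schwarz, used twice,
$\|X\|_1=\langle X,Y\rangle_\rho\leq\|X\|_\rho\|Y\|_\rho$ and
$\|Y\|_\rho^2=\tr\rho^{1/2}(U\rho^{1/2}U)\leq1$.

Define $Q(\omega):=\EE\|\omega\|_\rho^2$, the norm always being the one given
by the mean of the ensemble. As $\|\rho\|_\rho=1$, the variance is
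$\EE\|\omega-\rho\|_\rho^2=Q(\omega)-1$.

Let $\tau_n$ be the tensor product of $n$ independent copies of $\omega$, and
let $\sigma_n$ be the average of $2^r$ independent copies of $\tau_n$, where
\[
  r=\lceil n\log Q(\omega)+\log n\rceil .
\]
Both have mean $\rho^{\otimes n}$. The norm is multiplicative under tensor
products, so $Q(\tau_n)=Q(\omega)^n$. Averaging divides the variance by
$2^r$, so
\begin{equation}
  \label{eq:variance}
  Q(\sigma_n)-1=2^{-r}\bigl(Q(\omega)^n-1\bigr)\leq\frac1n .
\end{equation}
Moreover, an average of $2^r$ states is formed by $r$ rounds of taking
midpoints. Thus, if $F$ is convex up to $c$,
\begin{equation}
  \label{eq:rounds}
  \EE F(\sigma_n)\leq\EE F(\tau_n)+cr .
\end{equation}
We shall use these two relations first for $E_P$ and then for $g$.

\medskip\noindent
\emph{Step 1: A crude bound.}
By Eqs.~\eqref{eq:norm} and \eqref{eq:variance},
$\|\sigma_n-\rho^{\otimes n}\|_1\to0$ in probability. Hence
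Remark~\ref{rem:facts}(c), followed by Eq.~\eqref{eq:rounds} with $F=E_P$ and
$c=1$, gives
\begin{align*}
  E_P(\rho^{\otimes n})&\leq\EE E_P(\sigma_n)+o(n)\\
                       &\leq\EE E_P(\tau_n)+r+o(n)\\
                       &\leq n\,\EE E_P^\infty(\omega)+r+o(n).
\end{align*}
For the last line, group equal factors of $\tau_n$, apply subadditivity, and
note that $E_P(\rho_i^{\otimes k})\leq kE_P^\infty(\rho_i)+o(n)$ uniformly in
$k\leq n$. Dividing by $n$ and letting $n\to\infty$ proves the theorem with
$\log Q(\omega)$ in place of $\chi$. That is, for every finite ensemble on
every system,
\begin{equation}
  \label{eq:crude}
  G(\omega)\leq\log Q(\omega)-\chi(\omega).
\end{equation}

\medskip\noindent
\emph{Step 2: Pairs.}
Call $\omega$ a \emph{pair} if it is one of two states $\rho_0,\rho_1$, chosen
by a fair coin. The operators $M_x=\frac12\rho^{-1/2}\rho_x\rho^{-1/2}$ then
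form a measurement on the support of $\rho$, which guesses the coin correctly
with probability
\[
  P=\tfrac12\tr\rho_0M_0+\tfrac12\tr\rho_1M_1=\tfrac12Q(\omega).
\]
In particular $\log Q(\omega)\leq1$. By the Holevo bound~\cite{Holevo},
$\chi(\omega)$ is at least the mutual information between coin and guess. By
Fano's inequality the latter is at least $1-h(P)$, with $h$ the binary
entropy. So Eq.~\eqref{eq:crude} gives
\begin{equation}
  \label{eq:pair}
  G(\omega)\leq h(P)\qquad\text{for every pair.}
\end{equation}
Let $C$ be the supremum of $G$ over all pairs \emph{on all bipartite
systems}. Taking $\rho_0=\rho_1$ shows $C\geq0$, and Eq.~\eqref{eq:pair}
shows $C\leq1$. By definition, $g$ is convex up to $C$.

\medskip\noindent
\emph{Step 3: The bound improves itself.}
Let $\omega$ again be any finite ensemble. Since $Q(\sigma_n)\leq2$,
Eq.~\eqref{eq:crude} applied to the ensemble $\sigma_n$ gives
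$G(\sigma_n)\leq1$. Using this, then Eq.~\eqref{eq:rounds} with $F=g$ and
$c=C$, and then the subadditivity of $g$ on tensor products, we get
\begin{align*}
  ng(\rho)=g(\rho^{\otimes n})&\leq\EE g(\sigma_n)+1\\
                              &\leq\EE g(\tau_n)+Cr+1\\
                              &\leq n\,\EE g(\omega)+Cr+1 .
\end{align*}
Dividing by $n$ and letting $n\to\infty$,
\begin{equation}
  \label{eq:improved}
  G(\omega)\leq C\log Q(\omega).
\end{equation}

Suppose that $C>0$, and take a sequence of pairs with $G\to C$. For them
Eq.~\eqref{eq:improved} reads $G\leq C\log(2P)$, which forces $P\to1$. But
then $G\leq h(P)\to0$ by Eq.~\eqref{eq:pair}, a contradiction. So $C=0$, and
Eq.~\eqref{eq:improved} is the claim for every finite ensemble.

For a countable ensemble, merge all but the first $k$ states into one, apply
the finite case, and let $k\to\infty$. The merged term tends to zero because
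$|g|\leq\log|AB|$.
\end{proof}

The inequality $G\leq0$ is also the form in which the theorem is usually
applied.

\begin{corollary}
\label{cor:convex}
On the states of any finite-dimensional system $AB$, the function
$E_P^\infty-S$ is convex. \qed
\end{corollary}

\section{The bounds for Werner states}
\label{sec:Werner}
The example of~\cite{CW} is the two-qubit family
$W(f)=f\Psi_0+\frac{1-f}{3}(\openone-\Psi_0)$, with $\Psi_0$ the singlet. We
have $E_P(W(0))\leq\log|A|=1$. The canonical purification of $W(f)$ has
squared Schmidt coefficients $(1-3s,s,s,s)$, where
$s=\frac14\bigl(\sqrt{(1-f)/3}-\sqrt f\bigr)^2$; see~\cite{BN}. Their entropy
$R(f)$ is therefore an upper bound on $E_P(W(f))$.

The pair $W(0),W(0.01)$ has mean $W(0.005)$, and
\[
  Q=\frac{200}{199},\qquad\chi=0.00501\ldots,
\]
while $R(0.01)=0.92261\ldots$. Step 1 alone thus gives
$E_P^\infty(W(0.005))<0.9686$. Theorem~\ref{thm:main} lowers this to
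$0.9663\ldots$, the value found in~\cite{CW}. Both are below the numerical
estimate $E_P(W(0.005))\gtrsim0.99$ reported there.

A proof of non-additivity needs, in addition, a rigorous lower bound on
$E_P$, to which we contribute nothing. One is claimed at $f=0.005$
in~\cite{KG}, but~\cite{BN} gives a counterexample to a lemma used for it.
Baghali Khanian and Negari~\cite{BN} show instead that $E_P(W(f))=R(f)$ for
$\frac1{64}\leq f\leq\frac14$, and deduce from Theorem~\ref{thm:main} that
$E_P^\infty(W(f))<R(f)$ for $0<f<f_*\approx0.017$.

\section{Discussion and open questions}
\label{sec:discussion}
The separate ingredients of the proof are known. Averaging random products of
the $\rho_i$ is the idea of Wyner~\cite{Wyner} and of Chen and
Winter~\cite{CW}. The weighted norm, Eq.~\eqref{eq:norm} and the variance
computation are those of Renner's analysis of privacy
amplification~\cite{Renner}, before any smoothing; they correspond to the easy
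endpoint, of order $2$, in the interpolation argument of~\cite{CG}. The
measurement in Step 2 is the pretty good measurement~\cite{HW}, whose relation
to the second moment appears in~\cite{BCHLW}.

What is new, to our knowledge, is the passage to the worst pair over all
dimensions, which lets the crude rate $\log Q$ do the work of the sharp rate
$\chi$. It was suggested by Ar{\i}kan's channel polarization~\cite{Arikan}
(see~\cite{WG} for quantum outputs and~\cite{CBK} for classical covering),
where optimal rates likewise come from a reduction to extreme binary
channels. We use no result from that theory. If $C$ were positive, the worst
pairs would have to be almost perfectly distinguishable, and for such pairs
the one bit paid for mixing is almost entirely recovered as entropy.

The shortcut has a price. It proves the full inequality, but it does not
reprove the covering lemma, nor does it exhibit the protocol of~\cite{CW}, in
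which the term $\chi$ is paid in shared randomness. It also gives no number of
copies at which $\frac1nE_P(\rho^{\otimes n})$ comes close to the bound. It
would be interesting to know whether Step 3 can be made quantitative in a
useful way, and whether, as asked in~\cite{BN}, two copies of a Werner state
already violate additivity.

\end{document}
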